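# A Short Proof of the Query Bound for Finding an Unknown Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of recovering a cut of a known graph by asking for the labels of its vertices. Afshani et al. bounded the number of queries in terms of the distance domination numbers of the graph. We give a short proof of their theorem in which no domination set is constructed, queried or updated. The proof rests on one observation about the bisection rule of Dasarathy, Nowak and Zhu: whenever the rule bisects a long path, it queries a vertex far from all earlier queries. The same argument shows that, given a hint-set $S$, a cut whose edges have $k'$ endpoints in an $n$-vertex graph can be found with $|S|+k'\log\frac{n}{k'}+4k'$ queries, without knowing or guessing $k'$.

## 1 Introduction

Suppose that every vertex of a known graph $G$ carries a hidden label, $+$ or $-$, and that an oracle reveals the label of any vertex we name. We want to learn all the labels with few queries. In machine learning this is active learning on a similarity graph. The vertices are data items, labels are costly, and few edges are expected to join items of different classes.

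Afshani et al. [1] solved the problem when a vertex of each monochromatic component is supplied. Their algorithm queries a greedily chosen domination set, uses it to find short paths on which to run binary search, and repairs it whenever a cut-edge is deleted. Dasarathy, Nowak and Zhu [2] later introduced the algorithm $S^2$, which always bisects a shortest remaining path between opposite labels. It has been extended to weighted graphs [3] and to hypergraphs [4]. The analysis in [2] is in terms of how clustered the cut is. To reach the logarithmic factor of [1], its authors propose adding the greedy domination set to their algorithm (Remark 1 after their Theorem 1).

We show that this addition is unnecessary. The bisection rule alone gives the main theorem of [1] and its corollary, by a direct count. The rule and its halving property, Lemma 2(b) below, are due to [2]. Counting well-separated vertices by disjoint balls is standard, and is applied to the greedy set in [1, Lemmas 5 and 6]. Our contribution is the separation property, Lemma 2(a), and the proof it makes possible. No result of these papers is assumed.

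Section 2 defines the problem and recalls the lower bound. Section 3 contains the algorithm and the whole proof. Section 4 compares the proof with the earlier ones.

## 2 Preliminaries

Let $G$ be an undirected graph on $n$ vertices, not necessarily connected, and let $l:V(G)\to\{+,-\}$ be a *labeling*. An edge whose ends have different labels is a *cut-edge*, and its ends are *boundary vertices*. We write $\mathcal C$ for the set of cut-edges, $k$ for its size, and $k'$ for the number of boundary vertices. Distances are always measured in $G$, and $\log$ has base 2.

**Definition 1.** A *hint-set* is a set $S$ of vertices that meets every connected component of $G\setminus\mathcal C$.

Our task, called Problem B in [1], is to determine $l$ from $G$, a hint-set $S$, and label queries. In Problem A of [1] no hint-set is given, but every component of $G\setminus\mathcal C$ has at least $\alpha n$ vertices. As observed there, sampling reduces A to B: a sample of $s$ independent uniform vertices fails to be a hint-set with probability at most $\alpha^{-1}(1-\alpha)^s$.

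**Definition 2.** For real $r\ge1$, an *$r$-domination set* is a set of vertices that meets every ball $\{u:\operatorname{dist}(u,v)\le r\}$, $v\in V(G)$. The least size of such a set is denoted by $f(r)$.

### 2.1 The Lower Bound

We recall the counting argument of [1] for comparison only. For $k,q\ge2$, join two vertices $s$ and $t$ by $k$ internally disjoint paths with $q$ edges each, so that $n=k(q-1)+2\le kq$. Label $s$ with $+$ and $t$ with $-$, and choose one cut-edge on each path. This gives $q^k$ labelings, all with hint-set $\{s,t\}$. A deterministic algorithm therefore needs at least $k\log q\ge k\log\frac nk$ queries on one of them.

## 3 An Optimal Algorithm

### 3.1 Bisecting a Gap

Throughout, $Q\supseteq S$ is the set of vertices queried so far. Since $S$ is a hint-set, every vertex is at finite distance from $Q$.

**Definition 3.** A *gap* is a walk whose two ends lie in $Q$ and have different labels, which has at least one inner vertex, and whose inner vertices all lie outside $Q$. Its *size* is its number of inner vertices, counted with multiplicity.

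The first lemma tells us when to stop.

**Lemma 1.** *If there is no gap, then every vertex $v$ has the same label as any vertex $w\in Q$ nearest to it.*

*Proof.* We may assume $v\notin Q$. Follow a path in $G\setminus\mathcal C$ from $v$ to $S$ until it first meets $Q$, say at $u$. Then $l(u)=l(v)$. A shortest path from $v$ to $w$ meets $Q$ only at $w$. If $l(u)\ne l(w)$, the two paths together form a gap. □

While gaps exist, we bisect a smallest one. A smallest gap is a path, since a repeated inner vertex would allow a shortcut. If its size is $m$, its *midpoint* is its $\lceil m/2\rceil$-th inner vertex. The midpoint splits it into two *halves*, one leading to each label, and each half has at most $m/2$ inner vertices.

We call the query of a vertex $x\notin Q$ a *hit* if $x$ turns out to have a neighbor in $Q$ with the opposite label.

**Lemma 2.** *Let $x$ be the midpoint of a smallest gap, and let $m$ be the size of this gap.*

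*(a) The distance from $x$ to $Q$ is at least $m/2$.*

*(b) If the query of $x$ is not a hit, then after adding $x$ to $Q$ there is a gap of size at most $m/2$.*

*Proof.* (a) Let $w\in Q$ be nearest to $x$, at distance $d$. Walk from $w$ to $x$ along a shortest path, and continue along the half leading to the label opposite to $l(w)$. This is a gap of size at most $d+m/2$. By minimality, $d+m/2\ge m$.

(b) Take the half leading to the label opposite to $l(x)$. It has an inner vertex, because the query is not a hit. So it is a gap for $Q\cup\{x\}$. □

### 3.2 Counting the Queries

The algorithm is shown in Figure 1. Ties are broken arbitrarily, and the parameter $\kappa\in\{0,1,2,\dots\}\cup\{\infty\}$ serves only to stop the loop early. A smallest gap can be found by breadth-first search through the unqueried vertices, so the running time is polynomial.

> **Algorithm** Bisect(graph $G$, hint-set $S$, threshold $\kappa$)
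>
> 1. Query the vertices of $S$ and set $Q=S$.
> 2. **While** there is a gap and fewer than $\kappa$ hits have occurred in this loop, query the midpoint of a smallest gap and add it to $Q$.
> 3. **If** a gap remains, report "$\kappa<k'$". **Otherwise** give every vertex the label of a nearest vertex of $Q$.

**Fig. 1.** The bisection rule of [2], started from a hint-set.

We call an iteration of the loop a *step*, and its *size* is the size of the gap it bisects. Every step enlarges $Q$, so the loop terminates.

**Lemma 3.** *If the loop makes $h$ hits, then for every real $r\ge1$ the number of steps is at most*
$$\min\{f(r),\,n/r\}+h(\log r+3).$$

*Proof.* First consider the steps of size greater than $4r$. By Lemma 2(a), each queries a vertex at distance more than $2r$ from all earlier queries. Hence the balls of radius $r$ around these vertices are pairwise disjoint. An $r$-domination set meets each ball, so there are at most $f(r)$ of them. Each ball also contains the first $\lfloor r\rfloor+1>r$ vertices of a shortest path from its center to $S$, so there are at most $n/r$ of them.

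Now consider the steps of size at most $4r$. By Lemma 2(b), a step that is not a hit is followed by another step of at most half its size. In particular, the last step is a hit. Charge each step of size at most $4r$ to the first hit at or after it. If that hit comes $j\ge0$ steps later, its size lies between $1$ and $4r/2^j$, so $j\le\log r+2$. Each hit is therefore charged at most $\log r+3$ times. □

We now obtain Theorem 1 of [1], with $3\kappa$ in place of its $O(\kappa)$ term.

**Theorem 1.** *Let $S$ be a hint-set for a labeling $l$ of a graph $G$, and let $\kappa\ge0$ be an integer. With at most*
$$|S|+3\kappa+\min_{r\ge1}\{f(r)+\kappa\log r\}$$
*queries, one can decide whether $\kappa<k'$, and determine $l$ if $\kappa\ge k'$.*

*Proof.* Run Bisect$(G,S,\kappa)$. Since $h\le\kappa$, Lemma 3 gives the bound on the queries. If no gap remains, the output is $l$ by Lemma 1, and $k'$ can be computed from it. If a gap remains, the loop has made $\kappa$ hits, so $Q$ contains at least $\kappa$ boundary vertices. The gap contains a cut-edge, and every edge of a gap has an end outside $Q$. Thus $k'>\kappa$, as reported. □

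The threshold can also be dropped.

**Corollary 1.** *Bisect$(G,S,\infty)$ determines $l$. If $k=0$, it makes $|S|$ queries. Otherwise, for every $p$ with $\min\{k,k'\}\le p\le n$, it makes at most*
$$|S|+p\log\frac np+4p$$
*queries.*

*Proof.* The loop ends with no gap, so Lemma 1 gives correctness. If $k=0$, there is never a gap. Each hit queries a new boundary vertex and reveals a new cut-edge, so $h\le\min\{k,k'\}\le p$. Apply Lemma 3 with $r=n/p$. □

Taking $p=k'$ gives Corollary 1 of [1], whose bound is $|S|+O(k')+2k'\log\frac n{k'}$, with the leading coefficient halved. For $k\le n$, taking $p=k$ matches the lower bound of Section 2.1 up to the additive term $|S|+4k$.

## 4 Comparison with the Earlier Proofs

In [1] the domination set is part of the algorithm, and most of the proof is spent on it. The set is built greedily and compared with an optimal one of half the radius. Paths are rerouted through it to produce nearby vertices with opposite labels. It is repaired after every edge deletion. Its radius must be chosen in advance, so the corollary needs repeated runs with doubling guesses for $k'$.

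None of these steps occurs above. The graph never changes, and $r$ appears only in the analysis, so one run satisfies the bound for all $r$ at once. Of the domination argument, only the count of disjoint balls remains.

The algorithm of [2] deletes the edges between oppositely labeled queried vertices, and bisects a shortest remaining path between such vertices. That path has no queried inner vertex, so it is a smallest gap. Step 2 of Figure 1 is therefore their rule. Their analysis bounds the length of a path by $n$ or by a clustering parameter, and returns to the construction of [1] to replace $n$ by $O(n/k')$. Lemma 2(a) removes that dependence: long paths may be bisected, but only a few times in the whole run.

## 5 Conclusion

We proved the query bound of Afshani et al. from two properties of the midpoint of a smallest gap. The midpoint is far from the earlier queries when the gap is large, which limits the number of large steps. Querying it either reveals a cut-edge or halves the smallest gap, which limits the number of small steps. As a consequence, the rule of Dasarathy, Nowak and Zhu, started from a hint-set, attains the bound with no preprocessing and no knowledge of the size of the cut.
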